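# Multiclass ROC Analysis—The Dimension Required to Rank Diagnostic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

One binary diagnostic system is at least as good as another for all utilities and prevalences exactly when its ideal-observer receiver operating characteristic (ROC) curve is nowhere lower. He, Gallas, and Frey showed that, for three classes, a smooth 2-D sensitivity surface determines the likelihood ratio distributions, and suggested that it might serve as a basis for ranking. We determine what ranking by pointwise dominance requires for $N\ge3$ classes and $N$ decisions. Let $D=N^2-N-1$, and define a figure of merit (FOM) as any score that post-processing cannot increase.

First, a family of FOMs that ranks all systems correctly for all utilities needs at least $D$ parameters, provided that it is definable in an o-minimal structure (for example, semialgebraic), and $D$ parameters suffice. For three classes, no finite collection of such descriptors of lower dimension can replace the 5-D ROC hypersurface. Second, we drop all regularity assumptions and take utilities in $[0,1]$ and $0<\varepsilon\le1/2$. The least number of FOMs whose unanimous preference guarantees a loss of at most $\varepsilon$ then lies between $(c_1/\varepsilon)^{D/2}$ and $(c_2/\varepsilon)^{D/2}$, with absolute constants $c_1,c_2>0$. If only expected utilities or other quasi-convex FOMs are allowed, the exponent is $D$. Third, consider tasks with strictly best correct decisions and a nondegenerate interior critical point. Among these, dominance of sensitivity surfaces guarantees the ranking exactly for the tasks with equal error utilities.

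**Keywords:** Comparison of experiments; figure of merit; ideal observer; multiclass ROC analysis

## I. Introduction

A diagnostic examination often has to separate three or more conditions, such as normal tissue, a benign lesion, and a malignant lesion. The costs of the different errors vary among patients and clinics, and they are seldom known when an imaging system is designed. Binary ROC analysis avoids this difficulty, because a system with a higher ideal-observer ROC curve is preferable whatever the costs turn out to be. A general multiclass ROC analysis should offer the same guarantee.

Two decision theoretic approaches have been pursued for three classes. One uses a 5-D hypersurface in the space of the six false decision fractions [1]. The other uses a 2-D surface in the space of the three sensitivities, derived under the equal error utility (EEU) assumption [2]. He, Gallas, and Frey [3] proved that the 2-D surface, when smooth, determines the likelihood ratio distributions, and hence the 5-D hypersurface. They left open whether the EEU assumption limits the analysis and how the surface might be used to rank systems. Behind these questions is a broader one: can *any* low-dimensional descriptor rank multiclass systems as the ROC curve ranks binary ones?

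The goal of this work is to answer that question for ranking by pointwise dominance. We allow descriptors that are nonlinear, discontinuous, or unrelated to decision fractions. Under a definability condition, the least dimension of a descriptor that ranks $N$-class systems is exactly $N^2-N-1$. Without that condition, we find how many numbers are needed to rank systems to within a given tolerance, up to absolute constant factors in the tolerance. We first review the two approaches and related work, and then make the notion of ranking precise. Next, we construct systems that realize prescribed half-spaces of decision fractions and derive the lower bounds from them. The longer derivations are in the Appendixes.

## II. Background

Throughout, $N\ge3$, $d=N(N-1)$, and $D=d-1$.

### A. General Multiclass ROC Analysis

A *system* $E$ consists of the distributions $P_1,\dots,P_N$ of its data under the $N$ classes. A finite system is specified by the likelihood vectors $x\in\mathbb R_+^N$ of its outcomes, which sum to $(1,\dots,1)$.

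A decision rule, possibly randomized, produces a decision table $C$, where $C_{ai}$ is the probability of deciding Class $a$ when the truth is Class $i$. The attainable tables form a compact convex set $K(E)$ in the $d$-dimensional affine space of matrices with unit column sums. The general ROC hypersurface [1], which has $D$ degrees of freedom, lies on the boundary of this set.

Prevalences $\pi_i$ and utilities $U_{ai}$ define a *task* $w$, with entries $w_{ai}=\pi_iU_{ai}$ and rows $w_a$. The expected utility of the ideal observer is

$$V(E,w)=\max_{C\in K(E)}w\cdot C,\qquad w\cdot C=\sum_{a,i}w_{ai}C_{ai}. \tag{1}$$

For a finite system, $V(E,w)=\sum_x\max_a w_a\cdot x$.

Adding a constant to a column of $w$ does not affect comparisons between systems. Tasks modulo such constants form a $d$-dimensional space with norm

$$\|w\|_*=\sum_i\Big(\max_a w_{ai}-\min_a w_{ai}\Big).$$

Its unit ball consists of the tasks with arbitrary prevalences and utilities in $[0,1]$.

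### B. Practical Multiclass ROC Analysis

An *EEU task* is a nonnegative diagonal matrix, up to column constants. The region under the sensitivity surface is convex, and its support function in a nonnegative direction $\lambda$ is $V(E,\operatorname{diag}\lambda)$. Thus, the surface of $A$ dominates that of $B$ exactly when $V(A,w)\ge V(B,w)$ for all EEU tasks $w$.

Other restricted surfaces are analyzed in [4]. Estimation of the volume under the sensitivity surface (VUS) is treated in [5]. The hypervolume under the general hypersurface was shown in [6] to degenerate for both near-guessing and near-perfect observers.

### C. Comparison of Experiments and Dimension of Orders

Comparison for all tasks with a fixed number of decisions goes back to Blackwell [7]; see also [8], [9]. Representing an order by a family of scores is the subject of the dimension theory of Dushnik and Miller [10]. Impossibility results for finite families are known for continuous faithful monotones in certain quantum resource theories [11] and for strict monotones of majorization [12]. Karzand [13] studies the least number of linear scores for a polyhedral order, both exactly and with a tolerance. These works do not give the dimension of the multiclass ROC order or the number of scores needed to approximate it.

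We borrow three ideas: the "standard example" of [10], Dudley's use of distances from points on a large sphere [14], and the triangle argument for indecomposability of polytopes [15].

## III. Task Performance, Figures of Merit, and Ranking

### A. Determining Task Performance Versus Ranking It

The worst loss incurred by choosing system $A$ instead of system $B$ is

$$\Delta(A,B)=\max_{\|w\|_*\le1}\,[V(B,w)-V(A,w)]. \tag{2}$$

Up to normalization, this is the deficiency for $N$-decision problems [8]. It vanishes exactly when $A$ is at least as good as $B$ for every task.

A descriptor can determine each system and still rank systems wrongly. For $N=3$, let $A$ name one of the two false classes at random. Let $B$ reveal the true class with probability $1/4$ and otherwise report nothing. For $\lambda_1\ge\lambda_2\ge\lambda_3\ge0$,

$$V(A,\operatorname{diag}\lambda)=\lambda_1+\frac{\lambda_2}2\ \ge\ \lambda_1+\frac{\lambda_2+\lambda_3}4=V(B,\operatorname{diag}\lambda).$$

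By symmetry, the sensitivity surface of $A$ dominates that of $B$. Now take equal prevalences. Let decisions 1 and 2 pay 1 if correct and 0 otherwise, and let decision 3 always pay $1/2$. Then $A$ yields $1/2$, whereas $B$ yields $7/12$. The question is whether a better designed descriptor could avoid such reversals.

### B. Role of Figures of Merit

Write $A\succeq B$ if $B$ can be obtained by possibly randomized post-processing of the data of $A$. A *figure of merit* is any function $\Phi$ from systems to $[-\infty,\infty]$ such that

$$A\succeq B\ \Longrightarrow\ \Phi(A)\ge\Phi(B). \tag{3}$$

Since every observer post-processes the data, (3) formalizes the requirement in [3, Sec. III-C] that no observer be ranked above the ideal observer. Examples are expected utilities, the height of an ideal-observer ROC curve or surface at a given point, the VUS, and mutual information.

Let $A\oplus B$ be the system that selects $A$ or $B$ by a fair coin and reports both the selection and the data. An FOM is *quasi-convex* if $\Phi(A\oplus B)\le\max\{\Phi(A),\Phi(B)\}$ for all $A,B$. Expected utilities and mutual information are quasi-convex.

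### C. Necessary Properties of a Descriptor Used for Ranking

A *descriptor* is a family $(\Phi_\omega)_{\omega\in T}$ of FOMs, such as the heights of a surface over a domain $T$. System $A$ *dominates* $B$ on the descriptor if $\Phi_\omega(A)\ge\Phi_\omega(B)$ for all $\omega$. We consider three properties.

1. The descriptor *ranks exactly* if dominance is equivalent to $\Delta(A,B)=0$. This equivalence by itself forces (3), so nothing is lost by considering only FOMs.

2. The descriptor is *$\varepsilon$-reliable* if dominance implies $\Delta(A,B)\le\varepsilon$. Let $M_N(\varepsilon)$ be the least size of an $\varepsilon$-reliable descriptor. Let $M_N^{\rm qc}(\varepsilon)$ be the least size when all the FOMs must be quasi-convex.

3. The descriptor is *tame of dimension $p$* if the following sets are definable in one o-minimal expansion of the real field [16]: the set $T$, which has dimension $p$, and the set $\{(A,B,\omega):\Phi_\omega(A)<\Phi_\omega(B)\}$ for each fixed pair of finite outcome counts of $A$ and $B$.

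Tameness covers everything built from likelihood vectors by finitely many arithmetic operations, comparisons, exponentials, logarithms, and optimizations over real variables [17]. It includes the sensitivity surface, pairwise ROC curves, the VUS, and Rényi divergences. Finitely many such descriptors together form a tame descriptor whose dimension is the largest of their dimensions.

Some condition of this kind is needed for dimension to be meaningful. The values $V(E,w)$ on a countable dense set of tasks rank exactly, and they can be encoded as the heights of disjoint bumps on a single curve.

## IV. Theory

We shall establish the following conjecture, together with a quantitative form that does not assume tameness.

**Conjecture—** No tame descriptor of dimension less than $N^2-N-1$ ranks $N$-class systems exactly.

We first describe the systems on which the proof rests and arrange them in pairs. We then bound the size and the dimension of a descriptor, and collect the results as theorems.

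### A. Systems That Realize a Half-Space

Index $\mathbb R^d$ by the pairs $(a,i)$ with $a\ne i$, and let $\mathbf 1$ be the vector of ones. We use the averaged inner product and norms

$$\langle y,z\rangle=\frac1d\sum_{a\ne i}y_{ai}z_{ai},\qquad |y|=\langle y,y\rangle^{1/2},\qquad |y|_1=\frac1d\sum_{a\ne i}|y_{ai}|,$$

so that $|y|_1\le|y|$. Put $Q=[-1,1]^d$, $\sigma=1/60$, and $\tau=10^{-5}$.

For $y\in Q$, let $B(y)$ be the system with $N$ outcomes that, under Class $i$, reports $a\neq i$ with probability

$$F(y)_{ai}=\frac{1/8+\tau y_{ai}}N \tag{4}$$

and otherwise reports $i$. For $s\in Q$, let $w(s)$ be the task with equal prevalences, $U_{ii}=1$, and $U_{ai}=(1-\sigma s_{ai})/2$ for $a\ne i$.

**Lemma 1—** For $s,z\in Q$ there is a system $A(s,z)$ with $N^3-N^2+N$ outcomes, whose likelihood vectors are rational functions of $(s,z)$, with the following property. For $y\in Q$, put $g=\langle\mathbf 1+\sigma s,\,y-z\rangle$.

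(a) If $g\ge0$, then $A(s,z)\succeq B(y)$.

(b) If $g<0$, then $V(B(y),w(s))-V(A(s,z),w(s))\ge\tau|g|/3$.

The proof is given in Appendix I. Within the box (4), the attainable set of $A(s,z)$ is thus exactly a half-space, and both its position and its orientation can be prescribed. The constants do not depend on $N$.

Let $S=\{s\in Q:\langle s,\mathbf 1\rangle=0\}$. This set has dimension $D$.

**Lemma 2—** For $0<\delta\le1$, the set $S$ contains at least $(18\delta)^{-D}$ points whose pairwise $|\cdot|_1$-distances are at least $\delta$.

*Proof.* Subtracting the mean shows that $[-\frac12,\frac12]^d\subset S+[-\frac12,\frac12]\mathbf 1$. Hence $S+[0,\delta]\mathbf 1$ has volume at least $\delta$. This set is covered by the $|\cdot|_1$-balls of radius $2\delta$ about a maximal $\delta$-separated subset of $S$. Each ball has volume $(4\delta d)^d/d!\le(4e\delta)^d$, so the subset has at least $(4e)^{-d}\delta^{-D}$ points. Finally, $d\le6D/5$ and $(4e)^{6/5}<18$. ∎

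### B. Pairs of Systems That Require Different Figures of Merit

For $s\in S$ and $0<\delta\le1$, define

$$y_s=-\frac s2+\frac\sigma4|s|^2\mathbf 1,\qquad B_s=B(y_s),\qquad A_{s,\delta}=A\Big(s,\ y_s+\frac{\sigma\delta^2}4\mathbf 1\Big).$$

All the arguments lie in $Q$. For $s,t\in S$ we have $\langle\mathbf 1+\sigma s,y_t\rangle=\frac\sigma4(|t-s|^2-|s|^2)$. Therefore, when Lemma 1 is applied to $A_{s,\delta}$ and $B_t$,

$$g=\frac\sigma4\big(|t-s|^2-\delta^2\big).$$

It follows that

$$A_{s,\delta}\succeq B_t\quad\text{whenever }|t-s|\ge\delta, \tag{5}$$

whereas

$$V(B_s,w(s))-V(A_{s,\delta},w(s))\ge\frac{\sigma\tau\delta^2}{12}. \tag{6}$$

Say that an FOM $\Phi$ *detects* $(s,\delta)$ if $\Phi(B_s)>\Phi(A_{s,\delta})$.

**Lemma 3—** No FOM detects both $(s,\delta)$ and $(t,\delta)$ when $|s-t|\ge\delta$.

*Proof.* Otherwise, (3) and (5) would give

$$\Phi(B_s)>\Phi(A_{s,\delta})\ge\Phi(B_t)>\Phi(A_{t,\delta})\ge\Phi(B_s).\qquad∎$$

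### C. Number of Figures of Merit in a Reliable Descriptor

Let $0<\varepsilon\le1/2$. An uninformative system loses at least $1-1/N$ against a perfect one, so an $\varepsilon$-reliable descriptor is nonempty. The bounds below are therefore trivial when the chosen $\delta$ exceeds 1, and we assume $\delta\le1$.

**Arbitrary FOMs—** Take $\delta^2=24\varepsilon/(\sigma\tau)$. By (6), $\Delta(A_{s,\delta},B_s)\ge2\varepsilon$. An $\varepsilon$-reliable descriptor must therefore contain, for every $s\in S$, an FOM that detects $(s,\delta)$. By Lemma 3, the points supplied by Lemma 2 require distinct FOMs. Thus

$$M_N(\varepsilon)\ge(18\delta)^{-D}\ge(10^{-11}/\varepsilon)^{D/2}. \tag{7}$$

**Quasi-Convex FOMs—** Now take $\delta=48\varepsilon/(\sigma\tau)$ and $\theta=\sigma\delta/8$. Put $A_s=A(s,0)$ and $B=B(-\theta\mathbf 1)$. Lemma 1(b) gives $\Delta(A_s,B)\ge\tau\theta/3=2\varepsilon$ for every $s\in S$. For each $s$, some FOM in the descriptor must therefore strictly prefer $B$ to $A_s$.

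Suppose that $s,t\in S$ and $|s-t|_1\ge\delta$. Let $\chi$ be the vector of signs of $s-t$, and set

$$h=\frac14\Big(\chi-\Big\langle\mathbf 1+\sigma\frac{s+t}2,\ \chi\Big\rangle\mathbf 1\Big).$$

Then $-\theta\mathbf 1\pm h\in Q$, and $h$ is orthogonal to $\mathbf 1+\sigma(s+t)/2$. Consequently,

$$\langle\mathbf 1+\sigma s,h\rangle=\langle\mathbf 1+\sigma t,-h\rangle=\frac\sigma8|s-t|_1\ge\theta .$$

By Lemma 1(a), $A_s\succeq B(-\theta\mathbf 1+h)$ and $A_t\succeq B(-\theta\mathbf 1-h)$. Since (4) is affine in $y$, we obtain $A_s\oplus A_t\succeq B$. Hence no quasi-convex FOM strictly prefers $B$ to both $A_s$ and $A_t$, and Lemma 2 gives

$$M_N^{\rm qc}(\varepsilon)\ge(18\delta)^{-D}\ge(10^{-11}/\varepsilon)^{D}. \tag{8}$$

Descriptors attaining the exponents in (7) and (8) are constructed in Appendix II.

### D. Dimension of a Descriptor That Ranks Exactly

We use the following standard facts about o-minimal structures on the real field [16, Chs. 3, 4, and 6].

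1. A definable family of nonempty sets has a definable choice function.
2. A definable set of dimension $p$ is a finite union of cells, each of which embeds topologically in $\mathbb R^p$.
3. Given a definable map and finitely many definable subsets of its domain, there is a cylindrical cell decomposition, compatible with the domain and the subsets, such that the map is continuous on each cell of the domain.

We also use the Borsuk–Ulam theorem: a continuous map from the sphere $\mathbb S^{D-1}$ to $\mathbb R^{D-1}$ takes the same value at some pair of antipodal points.

Consider a tame descriptor of dimension $p<D$. Suppose that every $(s,\delta)\in S\times(0,1]$ is detected by one of its FOMs. The systems $A_{s,\delta}$ and $B_s$ have fixed numbers of outcomes and depend semialgebraically on $(s,\delta)$. By Fact 1, there is a definable map

$$\psi:S\times(0,1]\to T$$

such that $\Phi_{\psi(s,\delta)}$ detects $(s,\delta)$.

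Identify the hyperplane containing $S$ isometrically with $\mathbb R^D$, and take $\delta$ as the last coordinate. Partition $T$ into cells, and apply Fact 3 to $\psi$ and the preimages of these cells. Since $S$ has nonempty interior, the induced decomposition of $S$ has an open cell $\Omega$. The lowest cell of $S\times(0,1]$ above $\Omega$ has the form

$$\{(s,\delta):s\in\Omega,\ 0<\delta<f(s)\},$$

where $f$ is continuous and positive. On this cell, $\psi$ is continuous and takes its values in a single cell of $T$, which embeds in $\mathbb R^{D-1}$.

Choose a closed ball of radius $r>0$ in $\Omega$. Fix $\delta>0$ smaller than both $2r$ and the minimum of $f$ on the ball. The Borsuk–Ulam theorem gives antipodal points $s,t$ on its boundary with $\psi(s,\delta)=\psi(t,\delta)$. Since $|s-t|=2r>\delta$, this contradicts Lemma 3.

Thus some $(s,\delta)$ is detected by no FOM in the descriptor. Then $A_{s,\delta}$ dominates $B_s$ on the descriptor, although $B_s$ is strictly better for $w(s)$ by (6). This proves the conjecture.

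Conversely, the family $V(\cdot,w)$ with $\|w\|_*=1$ ranks exactly, by (2). It is semialgebraic on finite systems and has dimension $D$.

### E. Theorems on Ranking and Corollary on ROC Surfaces

The argument of Section IV-D gives the first theorem.

**Theorem of Dimension—** Let $N\ge3$. The least dimension of a tame descriptor that ranks $N$-class systems exactly is $N^2-N-1$. For every tame descriptor of lower dimension, there are systems $A$ and $B$, each with at most $N^3$ outcomes, such that $A$ dominates $B$ on the descriptor but $B$ is strictly better for some task. That task can be taken to have equal prevalences, utility 1 for correct decisions, and error utilities within $1/120$ of $1/2$.

Combining (7) and (8) with Appendix II gives the second.

**Theorem of Approximate Ranking—** For all $N\ge3$ and $0<\varepsilon\le1/2$, with $D=N^2-N-1$,

$$\Big(\frac{10^{-11}}\varepsilon\Big)^{D/2}\le M_N(\varepsilon)\le\Big(\frac{10^{7}}\varepsilon\Big)^{D/2}$$

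and

$$\Big(\frac{10^{-11}}\varepsilon\Big)^{D}\le M_N^{\rm qc}(\varepsilon)\le\Big(\frac{12}\varepsilon\Big)^{D}.$$

The last bound is attained by expected utilities.

For three classes, the orders are $\varepsilon^{-5/2}$ and $\varepsilon^{-5}$. For any fixed $\varepsilon<10^{-11}$, the number of FOMs grows exponentially in $N^2$.

These lower bounds persist if the FOMs are defined only on systems with smooth likelihood ratio distributions, as in [3]. To see this, replace each $P_i$ by $(1-\lambda)P_i+\frac\lambda N\sum_jP_j$. Then append an independent Gaussian measurement with mean $\lambda e_i$ and identity covariance, where $e_i$ is the $i$th coordinate vector. This operation preserves $\succeq$, commutes with $\oplus$, and changes $\Delta$ by $O(\lambda)$. For a finite system, the log likelihood ratio distributions become finite mixtures of nondegenerate Gaussians. Our pairs have loss at least $2\varepsilon$, so both proofs apply for small $\lambda>0$.

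The second theorem also limits convex displays that are not tame.

**Corollary—** Let $1\le p<D$. Assign to each system a nonempty compact convex set $R(E)$ in the Euclidean unit ball of $\mathbb R^{p+1}$, such that $A\succeq B$ implies $R(A)\supset R(B)$. For every $0<\eta\le1$, there are systems $A,B$ such that $R(B)$ lies within distance $\eta$ of $R(A)$, while

$$\Delta(A,B)>10^{-15}\eta^{p/D}.$$

*Proof.* Take the set $\mathcal N$ from Lemma 4 in Appendix II, and use the FOMs $-\operatorname{dist}(u,R(E))$ for $u\in\mathcal N$. By that lemma, dominance of $A$ over $B$ places $R(B)$ within $\eta$ of $R(A)$. For $\varepsilon=10^{-15}\eta^{p/D}$, we have $|\mathcal N|\le(5184/\eta)^{p/2}<(10^{-11}/\varepsilon)^{D/2}$. By (7), this descriptor is not $\varepsilon$-reliable. ∎

For any such 2-D surface and three classes, a failure of dominance of size $\eta$ can therefore conceal a loss of order $\eta^{2/5}$.

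Finally, we identify what is lost by restricting the utilities. Call a task $w$ *proper* if $w_{ii}\ge w_{ai}$ for all $a,i$, and *strictly proper* if these inequalities are strict for $a\ne i$. Call it *regular* if it is strictly proper, its rows are affinely independent, and all $N$ decisions tie at some likelihood vector with positive entries. For three classes, this vector is the critical point of the decision structure.

**Theorem of Restricted Utilities—** Let $\mathcal W$ be a closed set of proper tasks that is invariant under nonnegative scaling and addition of column constants. For every regular task $w\notin\mathcal W$, there are finite systems $A,B$ such that

$$V(A,v)\ge V(B,v)\ \text{ for all }v\in\mathcal W,\qquad V(A,w)<V(B,w).$$

In particular, dominance of sensitivity surfaces guarantees the ranking for a regular task if and only if that task satisfies the EEU assumption.

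The proof is given in Appendix III.

## V. Conclusion

The two approaches to three-class ROC analysis answer different questions. Two dimensions suffice to determine a system [3]. Five are necessary and sufficient for a tame descriptor to rank systems by dominance, and the corresponding number for $N$ classes is $N^2-N-1$. The EEU assumption therefore costs nothing for determination but does limit ranking, and no other tame descriptor of lower dimension removes the limitation.

When a loss of $\varepsilon$ is tolerated, finitely many FOMs suffice. The best possible number is, up to constant factors in the tolerance, the square root of the number needed with expected utilities.

These results concern ideal-observer performance and the worst case over all systems. They leave room for smaller descriptors within parametric models, and for comparison rules that first reconstruct the likelihood ratio distributions from the 2-D surface. The absolute constants have not been optimized, and the lower bounds (7) and (8) are numerically informative only at very small tolerances.

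## Appendix I

We prove Lemma 1. Put $n=N-1$ and $\kappa=1/100$. Let $L_{ai}=1+\sigma s_{ai}$ for $a\ne i$, and $L_{ii}=0$. For the task $w(s)$, an optimal decision $a$ at an outcome $x$ minimizes the cost $\sum_iL_{ai}x_i$. A rule with false decision fractions $F$ has expected utility

$$1-\frac d{2N}\langle\mathbf 1+\sigma s,F\rangle. \tag{A1}$$

### A. Construction of the System and Proof of Part (b)

We specify four kinds of outcomes, together with a reference rule that is optimal at each.

**Pair Outcomes—** For each ordered pair $(a,b)$ of distinct classes, include $(\kappa/N)x^{ab}$, where

$$x^{ab}=\frac{e_a}{L_{ba}}+\frac{e_b}{L_{ab}}.$$

At $x^{ab}$, decisions $a$ and $b$ both cost 1. Every other decision costs at least $2(1-\sigma)/(1+\sigma)>1$.

**Triple Outcomes—** For each ordered triple $(a,b,j)$ of distinct classes, include $(\kappa/(Nn))x^{abj}$, where

$$x^{abj}=e_j+\frac{3-L_{bj}}{L_{ba}}\,e_a+\frac{3-L_{aj}}{L_{ab}}\,e_b.$$

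At $x^{abj}$, decisions $a$ and $b$ both cost 3. Every other decision costs at least $2(1-\sigma)(2-\sigma)/(1+\sigma)>3$.

At pair and triple outcomes, the reference rule chooses $a$ or $b$ with equal probabilities. Let $F^0$ be the false decision fractions that these outcomes contribute. All entries of $x^{ab}$ and $x^{abj}$ are at most 3. Two given classes occur together in 2 pairs and $6(N-2)$ triples, so

$$0\le F^0_{ai}\le\frac{3\kappa}N+\frac{9\kappa}N=\frac{0.12}N.$$

A given class occurs in $2n$ pairs and $3n(N-2)$ triples. Under any class, these outcomes therefore have total probability at most $6\kappa+9\kappa=0.15$.

**Adjusting Outcomes—** For $a\ne i$, put $r_{ai}=F(z)_{ai}-F^0_{ai}$, which lies in $(0,0.13/N)$. Include the outcome $r_{ai}(e_i+2e_a)$. Decision $a$ is optimal there because $1+\sigma<2(1-\sigma)$, and the reference rule chooses it. Under any class, these outcomes have total probability at most $0.39$.

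**Pure Outcomes—** For each $i$, include $\rho_ie_i$, where $\rho_i\ge0.46$ is the remaining probability under Class $i$. The reference rule chooses $i$.

These $d+d(N-2)+d+N=N^3-N^2+N$ outcomes define $A(s,z)$. They are rational functions of $(s,z)$. The reference rule is optimal for $w(s)$ and has false decision fractions exactly $F(z)$.

System $B(y)$ attains $F(y)$. If $g<0$, then (A1) shows that its advantage is at least $d\tau|g|/(2N^2)\ge\tau|g|/3$. This proves (b).

### B. Changes Obtainable by Breaking Ties

Change the probability of choosing $a$ rather than $b$ to $\frac12+\xi_{ab}$ at each pair outcome, and to $\frac12+\eta_{abj}$ at each triple outcome. Let $J_{ai}$ denote the coordinate vectors of $\mathbb R^d$. The array $(L_{ai}F_{ai})_{a\neq i}$ then changes by $(\kappa/N)\mathcal T_s(\xi,\eta)$, where

$$\mathcal T_s(\xi,\eta)=\sum_{a,b}\xi_{ab}(J_{ab}-J_{ba})+\frac1n\sum_{a,b,j}\eta_{abj}v_{abj}$$

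and

$$v_{abj}=(J_{aj}-J_{bj})+2(J_{ab}-J_{ba})+\sigma s_{aj}(J_{aj}-J_{ab})-\sigma s_{bj}(J_{bj}-J_{ba}).$$

All sums run over distinct indices. The range of $\mathcal T_s$ lies in the space $Z$ of arrays whose entries sum to zero. We claim that every $G\in Z$ can be written as

$$G=\mathcal T_s(\xi,\eta)\quad\text{with}\quad\|(\xi,\eta)\|_\infty\le14\|G\|_\infty. \tag{A2}$$

First take $s=0$ and $\|G\|_\infty\le1$. Let $m_j=\sum_{a\ne j}G_{aj}$, so that $|m_j|\le n$ and $\sum_jm_j=0$. The array

$$G'=G-\sum_{a,b}\frac{m_b}N(J_{ab}-J_{ba})$$

has entries $G_{ab}-(m_b-m_a)/N$. Its column sums vanish, and $\|G'\|_\infty\le3$. Set

$$\eta_{abj}=G'_{aj},\qquad\xi_{ab}=\frac{m_b}N-\frac2n\sum_{j\notin\{a,b\}}\eta_{abj}.$$

The $(a,j)$ entry of $\frac1n\sum\eta_{abj}(J_{aj}-J_{bj})$ is

$$\frac1n\Big[(N-2)G'_{aj}-\sum_{b\notin\{a,j\}}G'_{bj}\Big]=G'_{aj}.$$

Hence $\mathcal T_0(\xi,\eta)=G$, with $\|(\xi,\eta)\|_\infty\le7$. These formulas define a linear right inverse $\mathcal R$ of $\mathcal T_0$ on $Z$, of norm at most 7.

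For general $s$, a given coordinate occurs $N-2$ times in each of the four positions that carry a factor $\sigma$. Thus $\|\mathcal T_s-\mathcal T_0\|\le4\sigma$ in the maximum norms. The operator $\mathcal T_s\mathcal R:Z\to Z$ therefore differs from the identity by at most $28\sigma<1/2$. Its inverse exists and has norm at most 2, which proves (A2).

### C. Proof of Part (a)

Suppose that $g\ge0$. The number $\lambda=g/\langle\mathbf 1+\sigma s,\mathbf 1\rangle$ is a weighted average of the entries of $y-z$, so $0\le\lambda\le2$. Put

$$H=\frac\tau N(y-z-\lambda\mathbf 1),\qquad G_{ai}=\frac N\kappa L_{ai}H_{ai}.$$

Then $G\in Z$ and $\|G\|_\infty\le4(1+\sigma)\tau/\kappa<1/28$. By (A2), there are $\xi,\eta$ with entries in $[-\frac12,\frac12]$ that change the false decision fractions from $F(z)$ to $F(z)+H$.

At each pure outcome $\rho_ie_i$, now choose each wrong decision with probability $\tau\lambda/(N\rho_i)$. These probabilities sum to less than 1, and the change adds $\tau\lambda/N$ to every false decision fraction. The resulting fractions are $F(y)$. The output of this rule is therefore the system $B(y)$, which proves (a). ∎

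## Appendix II

We construct the reliable descriptors. In any normed space of dimension $p+1\ge2$, the unit sphere contains a $\rho$-net of size at most $(12/\rho)^p$ for $0<\rho\le1$. Indeed, take a maximal $\rho$-separated subset. The open balls of radius $\rho/2$ about its points are disjoint and lie in the shell between radii $1\pm\rho/2$. Comparing volumes bounds their number by $2(p+1)(1+2/\rho)^p\le(12/\rho)^p$.

### A. Descriptor Consisting of Expected Utilities

The function $w\mapsto V(B,w)-V(A,w)$ is 1-Lipschitz for $\|\cdot\|_*$. To see this, add column constants so that each column of $w-w'$ has minimum zero. Then $0\le V(E,w)-V(E,w')\le\|w-w'\|_*$ for both $E=A$ and $E=B$.

The function is also positively homogeneous. The expected utilities on an $\varepsilon$-net of the unit sphere therefore form an $\varepsilon$-reliable descriptor. This gives $M_N^{\rm qc}(\varepsilon)\le(12/\varepsilon)^D$.

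### B. Descriptor Consisting of Distances

The next lemma is a form of Dudley's argument [14].

**Lemma 4—** Let $p\ge1$ and $0<\eta\le1$. A Euclidean space of dimension $p+1$ contains a set $\mathcal N$ of at most $(5184/\eta)^{p/2}$ points with the following property. If $K$ is nonempty, compact, and convex, $\|b\|\le2$, and $\operatorname{dist}(b,K)\ge\eta$, then $\|u-b\|<\operatorname{dist}(u,K)$ for some $u\in\mathcal N$.

*Proof.* Let $\mathcal N$ be a $(\sqrt\eta/2)$-net of the sphere of radius 3, of size at most $(72/\sqrt\eta)^p$. There is a unit vector $\nu$ with $\nu\cdot(b-k)\ge\eta$ for all $k\in K$. The ray from $b$ in direction $\nu$ meets the sphere at distance at least 1 from $b$.

A net point $u$ nearest to this intersection satisfies $u-b=r\nu+q$, where $q\perp\nu$, $r\ge1/2$, and $\|q\|\le\sqrt\eta/2$. Therefore

$$\|u-b\|\le r+\frac{\|q\|^2}{2r}\le r+\frac\eta4<r+\eta\le\operatorname{dist}(u,K).\qquad∎$$

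To obtain constants independent of $N$, we use a family of weighted norms. Let $\mathcal G$ be the set of vectors in $\mathbb R^N$ whose entries are positive integer multiples of $1/N$ with sum at most 2. It has $\binom{2N}N\le4^N$ elements. Every probability vector is bounded entrywise by a member of $\mathcal G$.

For each $\alpha\in\mathcal G$ and each matrix $\beta$ whose columns belong to $\mathcal G$, define

$$\|X\|_{\alpha,\beta}^2=\sum_{a,i}\frac{\alpha_iX_{ai}^2}{\beta_{ai}}.$$

There are at most $4^{N(N+1)}\le28^D$ such norms. Each makes the affine space of matrices with unit column sums a Euclidean space of dimension $D+1$. We take as its origin the point nearest to the zero matrix.

Apply Lemma 4 in this space with $\eta=\varepsilon/2$, and include all the FOMs

$$\Phi_{\alpha,\beta,u}(E)=-\operatorname{dist}_{\alpha,\beta}(u,K(E)),\qquad u\in\mathcal N.$$

They satisfy (3), because $A\succeq B$ implies $K(A)\supset K(B)$. Their total number is at most $28^D(10368/\varepsilon)^{D/2}\le(10^7/\varepsilon)^{D/2}$.

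Suppose that $\Delta(A,B)>\varepsilon$. Then there are a task $w_{ai}=\pi_iU_{ai}$ with utilities in $[0,1]$ and a table $C\in K(B)$ such that $w\cdot C>V(A,w)+\varepsilon$. Choose $\alpha\ge\pi$ and $\beta\ge C$ entrywise. Then

$$\|C\|_{\alpha,\beta}^2\le\sum_i\alpha_i\le2,$$

so $C$ is within $\sqrt2$ of the chosen origin. By the Cauchy–Schwarz inequality,

$$(w\cdot X)^2\le\|X\|_{\alpha,\beta}^2\sum_{a,i}\frac{\pi_i^2\beta_{ai}}{\alpha_i}\le2\|X\|_{\alpha,\beta}^2.$$

Hence $\operatorname{dist}_{\alpha,\beta}(C,K(A))\ge\varepsilon/2$. Lemma 4 now gives $u\in\mathcal N$ with

$$\Phi_{\alpha,\beta,u}(B)\ge-\|u-C\|_{\alpha,\beta}>\Phi_{\alpha,\beta,u}(A).$$

Thus $A$ does not dominate $B$, and the descriptor is $\varepsilon$-reliable. ∎

## Appendix III

We prove the Theorem of Restricted Utilities. Tasks are taken modulo column constants.

### A. A Decision Rule That Is Optimal for Only One Task

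Since $w$ is regular, the linear map $x\mapsto((w_a-w_N)\cdot x)_{a<N}$ is onto and vanishes at a positive vector. Fix two distinct decisions $a,b$. The positive vectors at which they tie and beat all other decisions then form a nonempty relatively open subset of $(w_a-w_b)^\perp$. Choose a basis of this hyperplane from that subset, and do so for every pair.

Scale all the chosen vectors so that their sum is entrywise less than 1. Complete them to a system $A$ by adding outcomes $\rho_ie_i$ with $\rho_i>0$. Let $C^0$ be the table of the $w$-optimal rule that splits each tie equally. It differs from the identity table $I$. The function

$$\gamma(v)=V(A,v)-v\cdot C^0$$

is nonnegative, continuous, and positively homogeneous.

If $\gamma(v)=0$, the same rule is optimal for $v$ at every outcome. The ties then force $v_a-v_b=\lambda_{ab}(w_a-w_b)$ for every pair. Summing around a triangle and using affine independence shows that all the $\lambda_{ab}$ equal one number $\lambda$. The outcomes $\rho_ie_i$ force $\lambda\ge0$. Thus $\gamma$ vanishes only on the ray spanned by $w$.

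### B. Construction of the Competing System

Let $\mathcal W'$ be the union of $\mathcal W$ and the set of tasks that are not strictly proper. This is a closed cone that does not contain $w$. By compactness, there is $\gamma_0\in(0,1)$ such that $\gamma(v)\ge\gamma_0\|v\|_*$ on $\mathcal W'$.

Let $B$ be the $N$-outcome system whose outcome probabilities are given by the table $C=(1-\gamma_0)C^0+\gamma_0I$. Then

$$v\cdot C\le v\cdot C^0+\gamma_0\|v\|_*\le V(A,v)\qquad\text{for }v\in\mathcal W'. \tag{A3}$$

A deterministic rule for $B$ is a map $f$ from $\{1,\dots,N\}$ to itself. Its expected utility for $v$ is $v^f\cdot C$, where $v^f$ has rows $v_{f(1)},\dots,v_{f(N)}$.

Let $v\in\mathcal W$. If $v^f$ is strictly proper, its rows are distinct, so $f$ is a permutation and row $f(i)$ is uniquely best in column $i$ of $v$. Since $v$ is proper, $f$ is then the identity. Hence $v^f\in\mathcal W'$ for every $f$, and (A3) gives

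$$V(B,v)=\max_fv^f\cdot C\le\max_fV(A,v^f)\le V(A,v).$$

On the other hand, $w$ is strictly proper and $C^0\ne I$, so

$$V(B,w)\ge w\cdot C>w\cdot C^0=V(A,w).$$

The statement about sensitivity surfaces follows by taking $\mathcal W$ to be the set of EEU tasks and using Section II-B. ∎
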